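\documentclass{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{The Cooperation Ceiling Beyond Two Actions:\\ An Exact Criterion and the Conformist Escape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Foster, Knight and Krapohl proved that a neutrally monotone, purely extrinsic
population dynamic holds cooperation to at most one half in two-action games
where defectors always out-earn cooperators. They asked whether such a ceiling
exists with $k$ actions. We determine exactly which dynamics in their class have
the natural one. Suppose that the users of $m$ of the $k$ actions never earn more
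than the other players. These actions have total stationary abundance at most
$m/k$, for all such games, all revision rates and all action-invariant mutation
rates, if and only if two explicit conditions hold: the payoff disadvantage
neither slows exit from these actions nor speeds entry, and, when $k\ge3$,
imitation at equal payoffs is additive over role models. The case $k=2$ recovers
the original theorem. The Moran process and Fermi imitation dynamics qualify for
every $k$, and for them we find the closure of the set of abundance vectors
attainable in games with ranked actions. With equal mutation and revision rates,
we also find their exact ceiling for a given payoff margin. Without additivity the
ceiling can disappear: under an arbitrarily weak power-law conformist bias, the
worst of three actions has abundance arbitrarily close to one for suitable games,
population sizes and mutation rates.
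\end{abstract}

\section{Introduction}

Individuals facing a collective action problem seldom have only two options. They
may give a lot, a little or nothing, and they differ in what each option costs
them and in how often they reconsider it. When behaviour spreads by imitation, one
expects the options that pay least to be used least. In a finite population with
mutation, this becomes a question about the stationary distribution of a Markov
chain, with the uniform share $1/k$ of each of $k$ actions as the benchmark.

For two actions much is known. Antal, Nowak and Traulsen~\cite{ANT} determined the
more abundant strategy of a symmetric $2\times2$ game for a wide class of processes,
at any mutation rate and selection intensity. Foster, Knight and
Krapohl~\cite{FKK} considered heterogeneous players and a class of imitation rules
defined by axioms, the \emph{neutrally monotone purely extrinsic} dynamics. Their
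Extrinsic Ceiling theorem~\cite[Theorem 4]{FKK} gives $p_C\le\frac12$ under
action-invariant mutation whenever, in each state, all defectors earn more than all
cooperators. They leave games with $k$ actions as an open direction.

With more actions the picture is less orderly. Antal et al.~\cite{ATOTN} found when
a strategy exceeds $1/k$ under weak selection, and showed that a third strategy can
make cooperation more abundant than the defection that dominates it. Their balance
identity between mutation and selection holds at any intensity, and readily bounds
the least fit action by $1/k$ in the Moran process with identical players. Wu et
al.~\cite{Wu} showed that abundance rankings can change with the selection
intensity. In deterministic infinite populations, Mertikopoulos and
Viossat~\cite{MV} showed that imitation biased towards rare or frequent strategies
lets dominated strategies survive. None of these results identifies the imitation
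rules for which a stationary ceiling holds.

This paper has four contributions. First, Theorem~\ref{thm:main} gives a necessary
and sufficient condition, within the class of~\cite{FKK}, for every dominated set of
$m$ out of $k$ actions to have abundance at most $m/k$ at all mutation and revision
rates. The condition is automatic for $k=2$, so the theorem contains that
of~\cite{FKK}. For $k\ge3$ it forces the neutral process to be a linear voter
model. Second, we obtain sharp bounds for the Moran process and Fermi imitation
dynamics. Theorem~\ref{thm:margin} gives the exact ceiling for a given payoff
margin at equal mutation and revision rates, and Theorem~\ref{thm:ranked} describes
the attainable abundances when the actions are ranked. Third,
Theorem~\ref{thm:conform} gives rules in the class of~\cite{FKK} with no ceiling
below one in three-action games. Fourth, the necessity part of
Theorem~\ref{thm:main} uses unequal revision rates, and Theorem~\ref{thm:equal}
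dispenses with them for well-mixed neutral rules, except possibly at one value of
$k$.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:extrinsic} proves the
criterion and the sharp bounds, and applies them to the public goods game.
Section~\ref{sec:conform} treats conformity, and Section~\ref{sec:equal} treats
equal revision rates.

\section{The heterogeneous population model with $k$ actions}\label{sec:model}

\subsection{The state space}

There are $N\ge2$ players, indexed by $[N]$, and a set $\mathcal A$ of $k\ge2$
actions. A state is a profile $\ba\in S=\mathcal A^N$. A \emph{game} is any map
$\pi:S\to J^N$, where $J$ is an open interval of permitted payoffs. We write
$\ba^{i\to x}$ for $\ba$ with the action of player $i$ replaced by $x$, and
\[
R^i_x=R^i_x(\ba)=\{j\ne i: a_j=x\}
\]
for the role models from whom $i$ could learn $x$. Throughout, $L\subset\mathcal A$
is a set of $m$ actions with $1\le m<k$, and $A(\ba)=\{i:a_i\in L\}$.

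\begin{definition}[Dominated set]
A payoff vector $\bv\in J^N$ is \emph{admissible} at $\ba$ if $v_i\le v_j$ whenever
$a_i\in L$ and $a_j\notin L$. The set $L$ is \emph{dominated} in a game if
$\pi(\ba)$ is admissible at every $\ba$. It is \emph{strictly dominated} if all
these inequalities are strict.
\end{definition}

This compares different players in the same state. For $k=2$ and $L=\{C\}$, strict
domination is the hypothesis of~\cite{FKK}.

\subsection{Population dynamics and mutation}

A \emph{rule} $F$ consists of functions $F_i(R,\bv)\ge0$, for $i\in[N]$,
$R\subseteq[N]\setminus\{i\}$ and $\bv\in J^N$. Player $i$ has a revision rate
$\lambda_i>0$ and an action-invariant mutation rate $\mu_i\in(0,1/k)$. With
$\theta_i=1-k\mu_i$, the transitions are
\begin{equation}\label{eq:T}
T_{\ba,\ba^{i\to x}}=\lambda_i\left[\mu_i+\theta_iF_i\big(R^i_x(\ba),\pi(\ba)\big)\right],
\qquad x\ne a_i .
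\end{equation}
In~\cite{FKK}, $\lambda_i=1/N$. The requirement that $F_i$ see only the role models
and the current payoffs formalises conditions (1) and (3) of their Definition 1, as
these are used in their proof.

The stationary distribution depends only on the off-diagonal entries~\eqref{eq:T},
and only up to a common factor. We therefore treat them as the rates of a
continuous-time chain, and do not normalise $\lambda$. The chain is irreducible.
Its stationary distribution $\rho$ is positive, and we set
\[
p_x=\frac1N\sum_i\rho(a_i=x),\qquad p_L=\sum_{x\in L}p_x .
\]

\section{Extrinsic population dynamics}\label{sec:extrinsic}

The following two notions come from~\cite{FKK}.

\begin{definition}[Purely extrinsic and neutrally monotone rules]
A rule is \emph{purely extrinsic} if $F_i(R,\bv)$ is non-increasing in $v_j$ for
$j\notin R$, non-decreasing in $v_j$ for $j\in R$, and strictly increasing in at
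least one $v_j$, $j\in R$, when $R\neq\emptyset$. It is \emph{neutrally monotone} if
$g_i(R):=F_i(R,(v,\dots,v))$ does not depend on $v$ and is non-decreasing in $R$
under inclusion.
\end{definition}

For two actions,~\cite{FKK} asks for a monotone coupling of the neutral chain. That
implies monotonicity of $g_i$, as one sees by comparing the probabilities that $i$
switches to $C$ from two ordered states in which $i$ defects.

Suppose $F$ has both properties. Moving all payoffs to a common value gives
\begin{equation}\label{eq:cmp}
F_i(R,\bv)\le g_i(R)\ \text{ if }\max_{j\in R}v_j\le\min_{j\notin R}v_j,\qquad
F_i(R,\bv)\ge g_i(R)\ \text{ if }\min_{j\in R}v_j\ge\max_{j\notin R}v_j .
\end{equation}
Each conclusion is strict if $R\neq\emptyset$ and its hypothesis is strict. Both
apply to $R=\emptyset$, so $F_i(\emptyset,\bv)=g_i(\emptyset)$.

With more than two actions, a player can leave $L$ by several routes, and
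\eqref{eq:cmp} need not control any of them. We measure the total effect of payoffs
on crossing the boundary of $L$ by
\[
\ell_i(\ba,\bv)=
\begin{cases}
\sum_{x\notin L}\big(F_i(R^i_x,\bv)-g_i(R^i_x)\big)&\text{if }a_i\in L,\\[3pt]
\sum_{x\in L}\big(g_i(R^i_x)-F_i(R^i_x,\bv)\big)&\text{if }a_i\notin L.
\end{cases}
\]

\begin{definition}[Group monotone and neutrally additive rules]
The rule is \emph{group monotone} for $L$ if $\ell_i(\ba,\bv)\ge0$ for all $i$, all
$\ba$ and all $\bv$ admissible at $\ba$. It is \emph{neutrally additive} if there
are numbers $w_{ij}$ with $g_i(R)=g_i(\emptyset)+\sum_{j\in R}w_{ij}$ for all $i$
and $R$.
\end{definition}

\subsection{The Moran process and Fermi imitation dynamics}

Call $F$ a \emph{copying rule} if $F_i(R,\bv)=\sum_{j\in R}W_{ij}(\bv)$, so that a
role model is chosen without regard to the action they use. The Moran process and
Fermi imitation dynamics are the copying rules with, respectively,
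\[
W_{ij}(\bv)=\frac{f(v_j)}{\sum_lf(v_l)}\qquad\text{and}\qquad
W_{ij}(\bv)=\frac{\phi(v_i-v_j)}{N-1}.
\]
Here $f:J\to(0,\infty)$ is an increasing bijection, such as
$1-\varepsilon+\varepsilon v$ on the interval where it is positive. For the Fermi
rule, $J=\mathbb R$ and $\phi(z)=1/(1+e^{\beta z})$ with $\beta>0$. Both rules are
purely extrinsic and neutrally monotone, as the formulas show; see
also~\cite[Theorems 1--3]{FKK}.

\begin{proposition}\label{prop:copy}
Let $F$ be purely extrinsic and neutrally monotone. If $k=2$, it is group monotone.
If it is a copying rule, it is neutrally additive and group monotone for all $k$
and $L$.
\end{proposition}

\begin{proof}
Let $A=A(\ba)$. In either case $\ell_i=F_i(A^c,\bv)-g_i(A^c)$ for $i\in A$, and
$\ell_i=g_i(A)-F_i(A,\bv)$ for $i\notin A$. Both are non-negative
by~\eqref{eq:cmp}. Additivity of a copying rule is immediate.
\end{proof}

Neutral additivity alone does not give group monotonicity. Take
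$F_i(R,\bv)=\frac{|R|}{N-1}\phi(\max_{l\notin R}v_l-\bar v_R)$, where $\bar v_R$ is
the mean payoff in $R$ and $F_i(\emptyset,\bv)=0$. Let $i$ be the only user of $L$,
let one player use a second action, and let the rest use a third. As that one
player's payoff tends to infinity, $\ell_i\to\frac1{N-1}-\frac12$, which is negative
for $N\ge4$.

\subsection{The ceiling for $k$ actions}

Let $Q$ be the generator of the \emph{neutral chain}, obtained by putting $g_i$ in
place of $F_i$ in~\eqref{eq:T}. It is invariant under permutations of the actions,
so in its steady state each player uses $L$ with probability $m/k$. For
$\psi:S\to\mathbb R$ with neutral stationary mean $\bar\psi$, the function
$h=\int_0^\infty(e^{tQ}\psi-\bar\psi)\,dt$ solves $-Qh=\psi-\bar\psi$, and any two
solutions differ by a constant. Define
\[
\Gamma(\ba,\bv)=\sum_i\lambda_i\theta_i\sum_{x\ne a_i}
\big(F_i(R^i_x,\bv)-g_i(R^i_x)\big)\big(h(\ba^{i\to x})-h(\ba)\big).
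\]
The next lemma is the policy improvement principle for Markov decision
processes~\cite{Puterman}, with the game playing the part of the policy.

\begin{lemma}\label{lem:policy}
In every game, $\mathbb E_\rho[\psi]-\bar\psi=\mathbb E_\rho[\Gamma(\ba,\pi(\ba))]$.
Moreover, $\mathbb E_\rho[\psi]\le\bar\psi$ for all games in which $L$ is dominated
if and only if $\Gamma(\ba,\bv)\le0$ whenever $\bv$ is admissible at $\ba$.
\end{lemma}

\begin{proof}
The generator of~\eqref{eq:T} sends $h$ to $Qh+\Gamma(\cdot,\pi(\cdot))$, and this
function has mean zero under $\rho$. That proves the identity and sufficiency. For
necessity, use the game with payoffs $\bv$ at $\ba$ and equal payoffs in every other
state. The right side of the identity is then $\rho(\ba)\Gamma(\ba,\bv)$, and
$\rho(\ba)>0$.
\end{proof}

\begin{theorem}[The $k$-action ceiling]\label{thm:main}
Fix $N\ge2$, $k\ge2$ and a set $L$ of $m$ actions, $1\le m<k$. For a purely
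extrinsic, neutrally monotone rule $F$, the following are equivalent.
\begin{enumerate}
\item[(i)] For all revision rates, all mutation rates and all games in which $L$ is
dominated, $p_L\le m/k$.
\item[(ii)] For all such rates and games, every player $i$ satisfies
$\rho(a_i\in L)\le m/k$, with strict inequality if $L$ is strictly dominated.
\item[(iii)] $F$ is group monotone for $L$, and either $k=2$ or $F$ is neutrally
additive.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i). Step 1 shows that (iii) implies (ii), and Steps 2--5 show
that (i) implies (iii).

\medskip\noindent\textit{Step 1: sufficiency.}
Assume (iii). In the neutral chain, a player $j\notin A=A(\ba)$ joins $A$, and a
player $j\in A$ leaves it, at the respective rates
\[
\lambda_j\big[m\mu_j+\theta_j\big(g_j(A)+(m-1)g_j(\emptyset)\big)\big],\qquad
\lambda_j\big[(k-m)\mu_j+\theta_j\big(g_j(A^c)+(k-m-1)g_j(\emptyset)\big)\big].
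\]
So $A$ is itself a Markov chain. The first rate is non-decreasing in $A$ and the
second is non-increasing. Couple two copies started from $A\subseteq A'$ by letting
a player with the same status in both switch in both at the smaller of the two
rates, with all remaining switches made separately. This is the basic coupling of
attractive systems~\cite{Liggett}, and it preserves inclusion.

Take $\psi=\ind{a_i\in L}$. The integral formula for $h$ shows that
$h(\ba)=H(A(\ba))$ with $H$ non-decreasing. Also
$H(A\cup\{i\})>H(A\setminus\{i\})$, because the coupled copies disagree at $i$ until
the first jump. For admissible $\bv$,
\[
\Gamma(\ba,\bv)=-\sum_j\lambda_j\theta_j\,\ell_j(\ba,\bv)
\big(H(A\cup\{j\})-H(A\setminus\{j\})\big)\le0 .
\]
Lemma~\ref{lem:policy} gives $\rho(a_i\in L)\le m/k$. If $L$ is strictly dominated,
consider a state where $a_i\in L$ and all other players share one action outside
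$L$. There $\ell_i(\ba,\pi(\ba))>0$ by~\eqref{eq:cmp}, so the inequality is strict.

\medskip\noindent\textit{Step 2: expansion around pure mutation.}
Assume (i) and take $\psi=|A(\ba)|$. By Lemma~\ref{lem:policy},
$\Gamma(\ba,\bv)\le0$ for all admissible $\bv$, all $\lambda$ and all
$\theta\in(0,1)^N$. Since $\mu_i=(1-\theta_i)/k$, we have
$Q=Q_0+\sum_i\theta_iV_i$. Under $Q_0$ each player $i$ independently redraws a
uniform action at rate $\lambda_i$, and
\[
V_iu(\ba)=\lambda_i\sum_{x}\Big(g_i(R^i_x)-\frac1k\Big)\big(u(\ba^{i\to x})-u(\ba)\big).
\]
Let $P_t=e^{tQ_0}$, and let $\Pi$ subtract from a function its uniform average over
$S$. Normalise $h$ by $\Pi h=h$, so that $-\Pi Qh=\Pi\psi$. On the range of $\Pi$,
the operator $-Q_0$ has inverse $\int_0^\infty P_t\,dt$. For fixed $\lambda$ and
small $\theta$, the Neumann series gives
\[
h=h_0+\sum_i\theta_ih_i+O(|\theta|^2),\qquad
h_0=\sum_i\frac{\ind{a_i\in L}-m/k}{\lambda_i},\qquad
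h_i=\int_0^\infty P_t\Pi V_ih_0\,dt .
\]
By continuity, $\Gamma\le0$ also holds for small $\theta\ge0$ with some coordinates
zero. Now $\Gamma(\ba,\bv)=-\sum_i\theta_i\ell_i(\ba,\bv)+O(|\theta|^2)$. Letting
only $\theta_i$ be non-zero gives $\ell_i(\ba,\bv)\ge0$. Thus $F$ is group monotone,
and it remains to prove additivity when $k\ge3$.

\medskip\noindent\textit{Step 3: the functions $h_i$ on a two-action face.}
Since $k\ge3$, there are distinct actions $D,E$ that are both outside $L$ or both
in $L$. On $S'=\{D,E\}^N$ put
$\partial_ju(\ba)=u(\ba^{j\to D})-u(\ba^{j\to E})$. Note that $\partial_jh_0=0$.
Let $G_i(\ba)=\sum_{x\in\mathcal A}g_i(R^i_x)$, which does not depend on $a_i$. Then
\[
V_ih_0=\sum_{x\in L}g_i(R^i_x)-\frac mk-\ind{a_i\in L}\,(G_i-1).
\]
Suppose first that $D,E\notin L$, and run $Q_0$ for time $t$ from $\ba\in S'$. For
$x\in L$, the law of $R^i_x$ does not depend on $\ba$. The event $a_i\in L$ has
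probability $\frac mk(1-e^{-\lambda_it})$ and is independent of $G_i$. Hence, on
$S'$,
\[
\partial_jh_i=c\int_0^\infty(1-e^{-\lambda_it})\,\partial_jP_tG_i\,dt
\]
with $c=-m/k$. Replacing $L$ by its complement changes the signs of $h_0$ and $h_i$.
So if $D,E\in L$, the same formula holds with $c=(k-m)/k$.

Each $g_i$ has a unique multilinear expansion
\[
g_i(R)=\sum_{B\subseteq[N]\setminus\{i\}}b_{i,B}\prod_{l\in B}\Big(\ind{l\in R}-\frac1k\Big),
\]
and $F$ is neutrally additive exactly when $b_{i,B}=0$ for all $i$ and all
$|B|\ge2$. We have $G_i=\sum_Bb_{i,B}\chi_B$, where
$\chi_B(\ba)=\sum_x\prod_{l\in B}(\ind{a_l=x}-1/k)$. Independence gives
$P_t\chi_B=e^{-\lambda_Bt}\chi_B$ with $\lambda_B=\sum_{l\in B}\lambda_l$.
Therefore, on $S'$,
\begin{equation}\label{eq:dh}
\partial_jh_i=c\sum_{B:\ j\in B,\ i\notin B}
\frac{\lambda_i\,b_{i,B}}{\lambda_B(\lambda_B+\lambda_i)}\,\partial_j\chi_B ,
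\end{equation}
where for $j\in B$
\begin{equation}\label{eq:dchi}
\partial_j\chi_B(\ba)=\prod_{l\in B\setminus\{j\}}\Big(\ind{a_l=D}-\frac1k\Big)
-\prod_{l\in B\setminus\{j\}}\Big(\ind{a_l=E}-\frac1k\Big).
\end{equation}
In particular $\partial_ih_i=0$, and $\partial_jh_i$ depends on neither $a_i$ nor
$a_j$.

\medskip\noindent\textit{Step 4: two opposite inequalities.}
Fix $i\ne j$ and $\ba\in S'$ with $a_i=D$ and $a_j=E$. All players are on the same
side of $L$, so every payoff vector is admissible at $\ba$. Let $\bv$ give one
value to the $D$-players and a smaller value to the $E$-players. Unused actions
contribute nothing to $\Gamma$, since $F_l(\emptyset,\bv)=g_l(\emptyset)$.
By~\eqref{eq:cmp}, each switch from $E$ to $D$ is strictly faster than in the
neutral chain, and each switch from $D$ to $E$ is strictly slower. Hence
\[
\Gamma(\ba,\bv)=\sum_l\gamma_l\lambda_l\theta_l\,\partial_lh(\ba),
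\]
with constants $\gamma_l>0$ that do not depend on $\lambda$ or $\theta$. Exchanging
the two payoff values gives the same formula with negative constants $-\gamma_l'$.
Set $\theta_i=\theta_j=t$ and all other $\theta_l=0$. Dividing by $t^2$ and letting
$t\to0$, we obtain at $\ba$
\begin{equation}\label{eq:two}
\gamma_j\lambda_j\,\partial_jh_i+\gamma_i\lambda_i\,\partial_ih_j\ \le\ 0\ \le\
\gamma'_j\lambda_j\,\partial_jh_i+\gamma'_i\lambda_i\,\partial_ih_j .
\end{equation}

\medskip\noindent\textit{Step 5: additivity.}
Take the state in which $j$ uses $E$ and everyone else uses $D$. Let
$\lambda_i\to\infty$ with the other rates fixed. Every $B$ in the
expression~\eqref{eq:dh} for $\partial_ih_j$ contains $i$, so
$\lambda_i\partial_ih_j\to0$. Then~\eqref{eq:two} forces the limit of
$\partial_jh_i$ to be zero. By~\eqref{eq:dh} and~\eqref{eq:dchi},
\[
\sum_{B:\ j\in B,\ i\notin B}\frac{b_{i,B}}{\lambda_B}
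\left[\Big(1-\frac1k\Big)^{|B|-1}-\Big(-\frac1k\Big)^{|B|-1}\right]=0
\]
for all positive $(\lambda_l)_{l\ne i}$. This is therefore an identity of rational
functions. The functions $1/\lambda_B$ have their poles on distinct hyperplanes, so
they are linearly independent and every term vanishes. For $k\ge3$ and $|B|\ge2$
the bracket is positive. Thus $b_{i,B}=0$ whenever $|B|\ge2$ and $j\in B$. As $i$
and $j$ were arbitrary, $F$ is neutrally additive.
\end{proof}

By Proposition~\ref{prop:copy}, condition (iii) always holds for $k=2$, which
recovers the theorem of~\cite{FKK}. It holds for the Moran process and Fermi
imitation dynamics at every $k$. If (iii) fails and $F$ is continuous in the
payoffs, the ceiling fails even under strict domination, since we may lower the
payoffs of the users of $L$ slightly in a game with $p_L>m/k$.

\subsection{The exact ceiling for a given margin}

The value $m/k$ is attained when all payoffs are equal. We now lower it when $L$ is
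dominated \emph{by margin} $\delta\ge0$, meaning that
$\pi_i(\ba)+\delta\le\pi_j(\ba)$ whenever $a_i\in L$ and $a_j\notin L$. The method
is comparison with a birth--death chain, a standard tool in this
area~\cite{ANT,FN}.

Call a rule \emph{symmetric} if $J=\mathbb R$ and $F$ is unchanged both by
relabelling the players and by adding a constant to all payoffs. Fermi imitation
dynamics is symmetric. So is the Moran process, once payoff is measured as log
fitness. For a symmetric rule, let $F^\pm(n)$ be the value of $F_i(R,\bv)$ when
$|R|=n$ and $\bv$ equals $\pm\delta$ on $R$ and $0$ elsewhere. The game itself may
still be fully heterogeneous.

\begin{theorem}[Ceiling with a margin]\label{thm:margin}
Let $F$ be symmetric and purely extrinsic, and suppose that $k=2$ or that $F$ is a
copying rule. Let all revision rates be equal, let $\mu_i=\mu$, and put
$\theta=1-k\mu$. Define
\[
t_n^+=(N-n)\big(m\mu+\theta F^-(n)\big),\quad
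t_n^-=n\big((k-m)\mu+\theta F^+(N-n)\big),\quad
\nu_n=\prod_{l=0}^{n-1}\frac{t^+_l}{t^-_{l+1}} .
\]
The maximum of $p_L$ over games in which $L$ is dominated by margin $\delta$ is
\[
\bar p_N(\delta)=\frac{\sum_{n=0}^Nn\nu_n}{N\sum_{n=0}^N\nu_n},
\]
and $\bar p_N(0)=m/k$. For Fermi imitation dynamics with fixed $\delta>0$ and
$\mu$, as $N\to\infty$ the value $\bar p_N(\delta)$ tends to the unique root
$x^*\in(0,m/k)$ of
\[
\mu(m-kx)=\theta\tanh(\beta\delta/2)\,x(1-x).
\]
\end{theorem}

\begin{proof}
Take $\lambda_i=1$ and let $|A|=n$. A player $i\notin A$ joins $A$ at rate
$m\mu+\theta F_i(A,\pi(\ba))$. A player $i\in A$ leaves at rate
$(k-m)\mu+\theta F_i(A^c,\pi(\ba))$. Raise the payoffs in $A$ and lower those in
$A^c$ until each group has a single value and the two differ by $\delta$. This can
only increase the first rate and decrease the second. So $|A|$ rises at rate at
most $t_n^+$ and falls at rate at least $t_n^-$.

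Let $\rho_n=\rho(|A|=n)$. The stationary flows between levels $n$ and $n+1$ are
equal, so $\rho_{n+1}t^-_{n+1}\le\rho_nt^+_n$. Thus $\rho_n/\nu_n$ is
non-increasing. Its covariance with $n$ under the normalised weights $\nu$ is
therefore non-positive, which says that $p_L\le\bar p_N(\delta)$. Equality holds in
the game paying $0$ on $L$ and $\delta$ off $L$. For $\delta=0$ this game is
invariant under permutations of the actions, so $\bar p_N(0)=m/k$.

For the Fermi rule, $F^\pm(n)=n\phi(\mp\delta)/(N-1)$. Uniformly in $x=n/N$,
\[
(t_n^+-t^-_{n+1})/N=\mu(m-kx)-\theta\tanh(\beta\delta/2)\,x(1-x)+O(1/N).
\]
This convex quadratic is positive at $0$ and negative at $m/k$ and $1$. It is
therefore positive on $[0,x^*)$ and negative on $(x^*,1]$. Also $t^-_{n+1}\le N$.
Outside any neighbourhood of $x^*$, and for large $N$, the ratios $\nu_{n+1}/\nu_n$
are thus bounded away from $1$, being larger on the left and smaller on the right.
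The weights concentrate at $x^*$.
\end{proof}

Theorem~\ref{thm:margin} does not assume that $g_i$ is monotone. For symmetric
rules with equal rates, the two-action ceiling of~\cite{FKK} therefore holds without
their coupling hypothesis.

\subsection{Ranked actions and the public goods game}

Let $\mathcal A=\{1,\dots,k\}$, and call a game \emph{ranked} if $\{1,\dots,m\}$ is
dominated for every $m<k$. Theorem~\ref{thm:main} then gives $k-1$ inequalities.
Abundance need not follow the ranking, as the example in~\cite[Section 3.1]{ATOTN}
shows. In fact these inequalities are the only restrictions.

\begin{theorem}[Attainable abundances]\label{thm:ranked}
Fix $k$, and consider either the Moran process or Fermi imitation dynamics. The
closure of the set of vectors $(p_1,\dots,p_k)$ arising from ranked games, over all
$N$ and all mutation and revision rates, is the set of probability vectors with
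\[
p_1+\dots+p_m\le m/k\qquad(1\le m<k).
\]
The same holds if all players must have equal mutation rates and equal revision
rates.
\end{theorem}

\begin{proof}
One inclusion follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:copy}.
For the other, it suffices to approximate a vector $p$ with positive entries that
satisfies the inequalities. Put $\sigma_m=p_1+\dots+p_m$ and
$d_m=(m-k\sigma_m)/p_m\ge0$. Consider the chain on $\mathcal A$ with rate $1+d_m$
from $m$ to $m+1$ and rate $1$ for every other ordered pair of distinct actions.
Since
\[
(k-m)\sigma_m+p_md_m=m(1-\sigma_m),
\]
the vector $p$ balances the flow out of and into each set $\{1,\dots,m\}$. Hence
$p$ is the unique stationary distribution of this chain.

Let $N\ge3$, with equal rates for all players, and put $s_m=1/(1+d_m)$. Make all
payoffs equal, except that a single user of $m+1$ among $N-1$ users of $m$ receives
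a non-negative bonus. Choose it so that, without mutation, the ratio of the rates
at which $m+1$ loses and gains a user in that state is $s_m$. This is possible, as
the ratio is $e^{-\beta\cdot\mathrm{bonus}}$ for the Fermi rule and a ratio of
fitnesses for the Moran process. The game is ranked, and the corresponding ratio is
$1$ in every other state with exactly two actions.

By the gambler's ruin formula, a single mutant $m+1$ takes over a population of $m$
with probability $1/(1+(N-1)s_m)$. The reverse invasion succeeds with probability
$s_m/(1+(N-1)s_m)$, and all others with probability $1/N$. Without mutation, the
homogeneous states are absorbing and all other states are transient. The theorem of
Fudenberg and Imhof~\cite{FI} then says that, as $\mu\to0$, the abundances converge
to the stationary distribution of the chain on $\mathcal A$ whose rates are these
fixation probabilities. After multiplication by $N$, these rates converge as
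$N\to\infty$ to those of the chain above. The stationary distributions therefore
converge to $p$.
\end{proof}

For an application, suppose action $x$ commits player $i$ to a contribution
$\alpha_{i,x}\ge0$ in a public goods game with return $r$:
\[
\pi_i(\ba)=\frac rN\sum_j\alpha_{j,a_j}-\alpha_{i,a_i}.
\]
If one action contributes nothing, the other $k-1$ form a dominated set. Under
either dynamic, each player then free-rides with probability at least $1/k$, whatever
the return and the contributions. If $\alpha_{i,x}\ge\alpha_{j,y}$ for all $i,j$
whenever $x<y$, the game is ranked, and the $m$ most generous actions have total
abundance at most $m/k$. Finally, take two actions, contributions of at least $1$
from cooperators, equal revision rates, and Fermi imitation with $\beta=2$ and
$\mu=0.05$. Theorem~\ref{thm:margin} lowers the ceiling from $\frac12$ to a value
that tends to $x^*\approx0.068$ as $N\to\infty$.

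\section{Conformist population dynamics}\label{sec:conform}

Theorem~\ref{thm:main} does not say by how much a non-additive rule can exceed the
ceiling. For $q>1$, consider the \emph{conformist Fermi rule}
\begin{equation}\label{eq:conf}
F_i(R,\bv)=\Big(\frac{|R|}{N-1}\Big)^{q-1}\frac1{N-1}\sum_{j\in R}\phi(v_i-v_j),
\qquad g_i(R)=\frac12\Big(\frac{|R|}{N-1}\Big)^q .
\end{equation}
Its neutral chain is a nonlinear voter model of the kind studied in~\cite{CMP}. The
rule is purely extrinsic and neutrally monotone, so it obeys the two-action ceiling.
Comparing each term with $\phi(0)=\frac12$ shows that it is also group monotone.
Only additivity fails.

In the following construction, payoffs keep two better actions evenly matched, and
conformity then protects them less well than it protects a united population. We
first let the worst action tie with the others and then penalise it slightly, a
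device used in~\cite{HS,MV}.

\begin{theorem}[Conformist escape]\label{thm:conform}
Fix $q>1$ and $\beta>0$. Consider rule~\eqref{eq:conf} with three actions $C,D,E$
and equal revision rates. For each $N\equiv3\pmod 6$ there are a game in which
$\{C\}$ is strictly dominated and a common mutation rate $\mu>0$, both depending on
$N$, such that
\[
p_C\ \ge\ 1-(3/4)^{(q-1)N+o(N)}\qquad(N\to\infty).
\]
\end{theorem}

\begin{proof}
Write $N=2M+1$ and $\lambda_i=1$. Users of $C$ receive $-\eta<0$. All other players
receive $0$, except that when nobody uses $C$, the users of the rarer of $D$ and $E$
receive $\Delta>0$. Then $\{C\}$ is strictly dominated, and the counts
$\bn=(n_C,n_D,n_E)$ form a Markov chain.

For fixed $\mu>0$, let $\eta\to0$ and $\Delta\to\infty$. The rates converge to those
of an irreducible chain, so the stationary distributions converge too. The limiting
generator is $\mu\mathcal M+(1-3\mu)\mathcal Z$. Under $\mathcal M$ each player
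switches to each other action at rate $1$. Under $\mathcal Z$ imitation is neutral
when $n_C\ge1$. When $n_C=0$, only switches from the commoner to the rarer of $D,E$
occur, provided both are present.

\medskip\noindent\textit{Step 1: reduction to two fixation probabilities.}
The closed classes of $\mathcal Z$ are the three homogeneous states and
$K=\{(0,M,M+1),(0,M+1,M)\}$. Let $u(\bn)$ and $w(\bn)$ be the probabilities under
$\mathcal Z$ of absorption at all-$C$ and in $K$, respectively. Put
\[
u_2=1-u(N-1,1,0),\qquad u_3=u(1,M,M).
\]
Since $\mathcal Zu=\mathcal Zw=0$, both $\mathcal Mu$ and $\mathcal Mw$ have
stationary mean zero for every $\mu>0$. The same holds for any limit point of the
stationary distributions as $\mu\to0$. Such a limit is stationary for $\mathcal Z$,
so it is carried by the four closed classes, with masses $r_C,r_D,r_E,r_K$.

We have $\mathcal Mw\ge0$ at all-$C$ and $\mathcal Mw\ge-2N$ on $K$. At all-$D$ and
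all-$E$ we have $\mathcal Mw\ge N$, because $w(0,N-1,1)=w(0,1,N-1)=1$. Hence
$r_D+r_E\le2r_K$. Similarly, $\mathcal Mu=-2Nu_2$ at all-$C$,
$\mathcal Mu\ge(M+1)u_3$ on $K$, and $\mathcal Mu\ge0$ at all-$D$ and all-$E$. Hence
$r_K\le4u_2/u_3$, and so $1-r_C\le12u_2/u_3$. Choosing first $\mu$, and then $\eta$
and $\Delta$, we obtain a game with
\begin{equation}\label{eq:ratio}
1-p_C\le13\,u_2/u_3 .
\end{equation}

Under $\mathcal Z$, action $C$ cannot return once it is lost. So $u_2$ and $u_3$ can
be computed in the neutral chain without mutation. After a change of time, this is
the discrete chain in which, at each step, some player switches from $y$ to $x\ne y$
with probability $(n_y/N)(n_x/N)^q$.

\medskip\noindent\textit{Step 2: invading a united population.}
With $n$ mutants and $N-n$ residents, the ratio of the probabilities of losing and
gaining a mutant is $((N-n)/n)^{q-1}$. The gambler's ruin formula gives
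\[
u_2=\Bigg(\sum_{l=0}^{N-1}\binom{N-1}{l}^{q-1}\Bigg)^{-1}=2^{-(q-1)N+o(N)} .
\]

\medskip\noindent\textit{Step 3: invading a divided population.}
Let $I$ be the set of count vectors with all three entries positive. Transitions
within $I$ satisfy detailed balance for the weights
$\omega(\bn)=\prod_x\big((n_x-1)!\big)^q/n_x!$. Indeed, if a switch from $y$ to $x$
takes $\bn$ to $\bn'$, then
$\omega(\bn)\,n_yn_x^q=\omega(\bn')\,(n_x+1)(n_y-1)^q$.

Let $\mathbf s=(1,M,M)$ and $\mathbf c=(N/3,N/3,N/3)$. Write $P^I_t(\bn,\bn')$ for
the probability of moving from $\bn$ to $\bn'$ in $t$ steps without leaving $I$. By
symmetry $u(\mathbf c)=\frac13$. Reversing paths and using Stirling's formula, for
every $t$ we have
\[
u_3\ge\tfrac13P_t^I(\mathbf s,\mathbf c)
=\frac{\omega(\mathbf c)}{3\,\omega(\mathbf s)}\,P^I_t(\mathbf c,\mathbf s)
=(2/3)^{(q-1)N+o(N)}\,P^I_t(\mathbf c,\mathbf s).
\]
Together with Step 2 and~\eqref{eq:ratio}, this proves the theorem once we show that
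$\sup_tP^I_t(\mathbf c,\mathbf s)\ge e^{-o(N)}$.

\medskip\noindent\textit{Step 4: the reversed passage has subexponential cost.}
Fix $\xi\in(0,1/20)$ and go from $\mathbf c$ to $\mathbf s$ in three stages. Below,
$c_0\in(0,1)$ depends only on $q$.

First, convert $\lfloor\xi N\rfloor$ users of $C$ to $D$, and as many to $E$, in
consecutive steps. This has probability at least $c_0^{2\xi N}$.

Second, let the chain run freely. The mean change of the counts in one step is a
Lipschitz function of the frequencies $z=\bn/N$. By the law of large numbers for
such chains~\cite[Lemma 1]{BW}, the frequencies after $\lfloor\tau N\rfloor$ steps
converge in probability, uniformly for bounded $\tau$, to the solution of
$\dot z_x=z_x^q-z_x\sum_yz_y^q$. This solution starts at $z_C=\frac13-2\xi$ on the
invariant line $z_D=z_E$. On that line, for $0<z_C<\frac13$,
\[
\dot z_C=z_C(1-z_C)\Big(z_C^{\,q-1}-\big(\tfrac{1-z_C}2\big)^{q-1}\Big)<0 .
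\]
So it reaches $z_C=\xi$ at a finite time $\tau(\xi)$. With probability tending to
one, the chain stays in $I$ for $\lfloor\tau(\xi)N\rfloor$ steps and ends with
$n_C\le2\xi N$ and $N/4\le n_D,n_E\le M$.

Third, convert users of $C$ in consecutive steps until $\mathbf s$ is reached. A
prescribed step with $n$ users of $C$ has probability at least $c_0n/N$. This stage
therefore has probability at least
$(c_0/N)^{n_C}\,n_C!\ge(2c_0\xi/e)^{2\xi N}$.

The three stages take at most $(\tau(\xi)+1)N$ steps, so one value of $t$ carries at
least a fraction $1/((\tau(\xi)+1)N)$ of their probability. Hence
\[
\liminf_{N\to\infty}\frac1N\log\sup_tP^I_t(\mathbf c,\mathbf s)\ge2\xi\log(2c_0^2\xi/e).
\]
Letting $\xi\to0$ completes the proof.
\end{proof}

A large population is needed only because the conformity may be weak. For $N=3$ we
have $\mathbf s=\mathbf c$, so $u_3=\frac13$, and~\eqref{eq:ratio} gives
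$1-p_C\le39/(2+2^{q-1})$. Three players thus suffice to bring $p_C$ arbitrarily
close to one as $q$ grows.

\section{Robustness to equal revision rates}\label{sec:equal}

In~\cite{FKK} all players revise equally often. The only part of the proof of
Theorem~\ref{thm:main} that varies the revision rates is Step 5. For well-mixed
neutral rules we can vary the number of actions instead.

\begin{theorem}[Equal revision rates]\label{thm:equal}
Fix $N$ and let all revision rates be equal. Let $F$ be purely extrinsic and
neutrally monotone. Say that the ceiling \emph{holds for $(k,L)$} if $p_L\le m/k$
for all mutation rates $(\mu_i)$ and all games in which $L$ is dominated.
\begin{enumerate}
\item[(a)] If the ceiling holds for $(k,L)$, then $F$ is group monotone for $L$.
\item[(b)] Suppose $g_i(R)=g(|R|)$ for a single function $g$. If the ceiling holds
for $(k,L)$ and for $(k',L')$, where $k\ne k'$ and $k,k'\ge3$, then $F$ is neutrally
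additive.
\end{enumerate}
Hence a rule as in (b) has the ceiling for all $(k,L)$ if and only if it is
neutrally additive and group monotone for all $(k,L)$.
\end{theorem}

\begin{proof}
Take $\lambda_i=1$. Steps 2--4 of the proof of Theorem~\ref{thm:main} apply with
$\lambda$ fixed, and Step 2 gives (a).

For (b), suppose the ceiling holds for some $(k,L)$ with $k\ge3$. The coefficients
$b_{i,B}=b_{|B|}$ depend only on $|B|$. So~\eqref{eq:dh} and~\eqref{eq:dchi} give
$\partial_jh_i=\partial_ih_j$, and~\eqref{eq:two} forces this common value to
vanish. As it does not depend on $a_i$ or $a_j$, it vanishes on all of $S'$.

Regard $g$ as a function of the indicator $y\in\{0,1\}^{N-1}$ of $R$. Let $e_d$ be
the elementary symmetric polynomials in $N-1$ variables, with scalars added
coordinatewise. Then $g=\sum_db_de_d(y-1/k)$. Put
\[
\tilde g(y)=\sum_{d\ge1}\kappa_db_d\,e_d(y-1/k),\qquad\kappa_d=\frac1{d(d+1)} .
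\]
If $y$ marks the $D$-players other than $i$ in $\ba\in S'$, then
$\sum_{|B|=d,\,i\notin B}\chi_B(\ba)$ equals $e_d(y-1/k)+e_d(1-y-1/k)$ plus a
constant. By~\eqref{eq:dh}, the vanishing of every $\partial_jh_i$ says that
$\tilde g(y)+\tilde g(1-y)$ is constant. Equivalently, as a multilinear polynomial
in $z=y-\frac12$, the function $\tilde g$ has no term of positive even degree.

Suppose $g$ is not additive, and write $g=\sum_{d\le n}c_de_d(z)$ with $c_n\ne0$ and
$2\le n\le N-1$. These coefficients do not depend on $k$. With
$s=\frac12-\frac1k$ we have $y-1/k=z+s$ and
\[
e_n(z+s)=e_n(z)+(N-n)s\,e_{n-1}(z)+\text{terms of lower degree}.
\]
Thus $b_n=c_n$ and $b_{n-1}=c_{n-1}-(N-n)sc_n$. The two leading terms of $\tilde g$
are
\[
\kappa_nc_n\,e_n(z)+\big[\kappa_{n-1}c_{n-1}-(\kappa_{n-1}-\kappa_n)(N-n)c_n\,s\big]e_{n-1}(z).
\]
It follows that $n$ is odd. Then $n-1$ is positive and even, so the bracket is zero.
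The coefficient of $s$ in the bracket is non-zero, so this happens for at most one
$k$. That proves (b). The last statement follows with Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}

With two actions, every purely extrinsic, neutrally monotone rule has a ceiling.
With three or more, payoffs can also rearrange players among actions on the same
side of the dominance relation. The ceiling $m/k$ survives this, at all mutation and
revision rates, exactly for the rules that are group monotone and neutrally
additive. These include the Moran process and Fermi imitation dynamics. For the
conformist Fermi rule, a third action raises the supremum of the abundance of a
dominated action from one half to one. Intrinsic learning, the escape found
in~\cite{FKK}, is therefore not the only way past the ceiling.

Two questions remain. We do not know whether, with equal revision rates, the ceiling
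at a single $k\ge3$ already forces additivity. We also have not determined the
largest abundance of a dominated action under a general non-additive rule, in
particular under rules that favour rare actions.

\end{document}
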